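# Global Stability of Bioreactor Models with Lexicographic Linear Programs Embedded

Claude

*Autonomous unpublished manuscript*

**Abstract** In dynamic flux balance analysis, growth and exchange rates are optimal values of a lexicographic linear program whose right-hand side depends on the reactor state. This work studies the long-time behavior of one species in a continuous stirred tank, when growth is the first objective and the uptake bound of each metabolite is an increasing function of its own concentration alone. Suppose that the program is feasible under starvation, that the culture outgrows its removal on fresh feed, and that a starving culture is lost at a positive rate of at most twice the smallest metabolite removal rate. It is shown that, for every metabolic network and every hierarchy that determines the exchange fluxes, there is exactly one steady state with positive biomass, and that it is stable and attracts every solution with positive biomass. The biomass converges even if ties among growth-optimal fluxes are broken arbitrarily. The factor 2 cannot be replaced by 200. Perfect mixing cannot be dropped either: with two back-mixed compartments, computing an exact nontrivial steady state is PPAD-hard.

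**Keywords** Lexicographic Linear Programming · Dynamic Flux Balance Analysis · Chemostat · Global Stability · Generalized Derivatives · Nonsmooth Equation Solving

**Mathematics Subject Classification** 34D23 · 49J52 · 90C31 · 92C42

## 1 Introduction

Dynamic flux balance analysis (DFBA) couples the mass balances of a bioreactor to a linear program (LP) that describes the metabolism of the cells [1]. The LP can have many solutions, so it is commonly replaced by a lexicographic linear program (LLP) in which growth is maximized first and further objectives fix the exchange fluxes [2–4]. Gomez, Höffner, Khan and Barton [5] computed generalized derivatives of LLPs and used them to find steady states of a bubble column. In their example, Newton's method reached washout from one starting point and a nontrivial steady state from another, whereas long simulations reached the nontrivial state from both. This raises questions that any design based on steady states must answer. Is the nontrivial steady state of a DFBA model unique? Does the reactor approach it? Does the outcome depend on the lower objectives, which are largely the modeler's choice?

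Most mathematical work on DFBA concerns finite time intervals [2–4, 6]. The work closest to ours is that of Fernandez-de-Cossio-Diaz, León and Mulet [7]. For idealized uptake bounds, they reduce the steady-state problem of a general network to a one-parameter family of LPs, study local stability, and show that toxic by-products can create several steady states. Dinh and Fromion [8] give a convex formulation of a related steady-state problem. Global results are known for chemostats with one resource [9], and for two resources with special growth laws [10–12]. We know of no global result for a general metabolic network. In that setting the exchange fluxes are nonsmooth and nonmonotone, and a metabolite may be secreted at one time and consumed at another.

In this paper, we prove a global stability theorem for one species in a stirred tank with increasing, uninhibited uptake kinetics (Theorem 3.1). It places no restriction on the size or structure of the network. Its main quantitative hypothesis is $\kappa\le 2D$, where $\kappa$ is the loss rate of a starving culture and $D$ is the smallest metabolite removal rate. In an ordinary chemostat, this says that death and maintenance together do not exceed dilution. The proof has three steps:

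1. Shadow prices bound the overshoots of the biomass by its undershoots.
2. Concavity of the LP value shows that undershoots are strictly smaller than overshoots. Such a comparison is in the spirit of Wright's work on the delayed logistic equation [13].
3. Once the biomass is constant, the optimal value vector of the LLP is a Lyapunov function for the lexicographic order.

Section 2 describes the model. Section 3 contains the stability theorem, followed by results on the B-subdifferential at the steady state, on Newton's method, and on maintenance. Section 4 shows that sustained oscillations occur when $\kappa=200D$, and that back-mixing allows the steady states to encode arbitrary piecewise affine fixed-point problems. The bubble column of [5] has back-mixing and product inhibition, and our theorem does not cover it.

## 2 Mathematical Preliminaries

Inequalities between vectors hold componentwise, and $\preceq$ denotes the lexicographic order. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Differential inequalities hold almost everywhere. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

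### 2.1 Definition of the Embedded LLP

Let $P\subset\mathbb R^{n_v}$ be a polytope of flux vectors, for instance $\{v: Sv=0,\ v^{LB}\le v\le v^{UB}\}$. Let $Ev\in\mathbb R^m$ be the vector of net uptake rates, with negative entries for secretion. For uptake bounds $b\in\mathbb R^m_+$, consider
$$h(b)=\operatorname{lex\,max}\ \{(c_0^Tv,\dots,c_{n_h}^Tv):\ v\in P,\ Ev\le b\},\tag{1}$$
where $c_0^Tv$ is the growth rate.

**Assumption 2.1** LLP (1) is feasible at $b=0$. For each $b\ge0$, all its solutions have the same value of $Ev$, denoted by $q(b)$.

The first condition holds if $0\in P$. Models with a forced maintenance flux are treated in Section 3.4. The second condition holds if every exchange flux appears in the hierarchy, as in [2–5].

We append the objectives $v_1,\dots,v_{n_v}$ to the hierarchy, which changes neither $h_0$ nor $q$. Then (1) has a unique solution $v(b)$, whose coordinates are components of $h(b)$. The optimal values of a bounded LLP are continuous piecewise affine functions of its right-hand side on the set where it is feasible [5, Proposition 3.1]. Hence $h$, $v$ and $q$ are Lipschitz on $\mathbb R^m_+$. Put
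$$r(v)=c_0^Tv-h_0(0),\qquad \mu(b)=h_0(b)-h_0(0).$$

**Lemma 2.1** *Let Assumption 2.1 hold and let $b\ge 0$.*

*(a) The function $\mu$ is concave and nondecreasing, and $\mu(\theta b)\ge\theta\mu(b)\ge0$ for $\theta\in[0,1]$.*

*(b) There is a vector $\lambda\ge0$, called a multiplier at $b$, such that*
$$r(v)\le\mu(b)+\lambda^T(Ev-b)\quad\text{for all }v\in P.\tag{2}$$
*Every multiplier at $b$ satisfies $\lambda^Tb\le\mu(b)$.*

*(c) If $\hat b\ge0$, $\hat b\ge q(b)$, and $\hat b_i=b_i$ whenever $q_i(b)=b_i$, then $v(\hat b)=v(b)$.*

*Proof:* Part (a) follows from convexity of $P$ and $\mu(0)=0$. Inequality (2) is LP duality. Inserting $v=v(0)$, for which $r(v)=0$ and $Ev\le0$, gives $\lambda^Tb\le\mu(b)$.

In (c), $v(b)$ is feasible for $\hat b$. Suppose that some $\hat v$ feasible for $\hat b$ were lexicographically better. For small $\theta>0$, the point $v(b)+\theta(\hat v-v(b))$ would then be feasible for $b$ and better than $v(b)$, which is impossible. □

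### 2.2 The Reactor Model

Let $X$ be the biomass concentration and $s\in\mathbb R^m_+$ the metabolite concentrations. With $u(s)=(u_1(s_1),\dots,u_m(s_m))$, the model is
$$\begin{aligned}\dot X&=f+\big(h_0(u(s))-D_0\big)X,\\ \dot s_i&=D_i(a_i-s_i)-Xq_i(u(s)),\qquad i=1,\dots,m.\end{aligned}\tag{3}$$
Here $f$ is the biomass inflow, which is zero for a sterile feed, and $a$ is the feed composition. The rate $D_0$ accounts for outflow and death. The rates $D_i$ may differ, so mass transfer with a gas of fixed composition is included. Define
$$D=\min_{1\le i\le m}D_i,\qquad \kappa=D_0-h_0(0).$$
The first equation of (3) then reads $\dot X=f+(\mu(u(s))-\kappa)X$.

**Assumption 2.2** Assumption 2.1 holds, $f\ge0$, $a\ge0$, $D>0$ and $\kappa>0$. Each $u_i:\mathbb R_+\to\mathbb R_+$ is locally Lipschitz and strictly increasing, with $u_i(0)=0$.

Michaelis–Menten kinetics satisfy this assumption. The next definition allows ties in the growth LP to be broken in any way.

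**Definition 2.1** A *trajectory* is a locally absolutely continuous function $(X,s)$ with values in $\mathbb R^{1+m}_+$ that satisfies (3) with $q(u(s(t)))$ replaced by $p(t)=E\tilde v(t)$, for some measurable $\tilde v$ such that
$$\tilde v(t)\in P,\qquad E\tilde v(t)\le u(s(t)),\qquad r(\tilde v(t))=\mu(u(s(t))).$$
The word *solution* is reserved for trajectories that satisfy (3) itself.

**Definition 2.2** For $\xi\ge0$, let $\sigma_i(\xi)\in[0,a_i]$ be the unique root of
$$D_i(a_i-\sigma_i)=\xi\,u_i(\sigma_i).\tag{4}$$
Put $w(\xi)=u(\sigma(\xi))$ and $\varphi(\xi)=\mu(w(\xi))$. The reactor is *viable* if $f>0$ or $\varphi(0)>\kappa$.

Thus $\sigma_i(\xi)$ is the level to which a biomass $\xi$ would deplete metabolite $i$ by consuming it as fast as possible. If $a_i=0$, then $\sigma_i$ and $w_i$ vanish identically. Otherwise they are continuous, positive and strictly decreasing, with limit zero. So $\varphi$ is continuous and nonincreasing, with limit zero. The condition $\varphi(0)>\kappa$ means $h_0(u(a))>D_0$, that is, growth on fresh feed exceeds removal.

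### 2.3 Bounds on Trajectories

**Lemma 2.2** *Let Assumption 2.2 hold. If a trajectory satisfies $X\le\xi$ on $[t-T,t]$, then $s_i(t)\ge\sigma_i(\xi)-a_ie^{-DT}$ for all $i$. If $X\le\xi$ on $]-\infty,t]$, then $s(t)\ge\sigma(\xi)$.*

*Proof:* Wherever $s_i<\sigma_i(\xi)$, we have $Xp_i\le\xi w_i(\xi)$, and (4) gives $\dot s_i\ge D_i(\sigma_i(\xi)-s_i)$. Hence $(\sigma_i(\xi)-s_i)_+$, which is at most $a_i$, decays at least at rate $D$. □

**Lemma 2.3** *Let Assumption 2.2 hold.*

*(a) Each initial point in $\mathbb R_+^{1+m}$ determines a unique solution on $[0,\infty[$. Every trajectory on $[0,\infty[$ is bounded.*

*(b) If the reactor is viable, the trajectories starting in a given compact subset of $\{X>0\}$ remain in a common compact subset of $\{X>0\}$.*

*(c) Consider a sequence of trajectories with values in a fixed compact set, defined on intervals that exhaust $\mathbb R$. A subsequence converges locally uniformly to a trajectory on $\mathbb R$. A limit of solutions is a solution.*

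*Proof:* See Appendix A. □

## 3 Global Stability of the Reactor

### 3.1 The Nontrivial Steady State

**Proposition 3.1** *Let Assumption 2.2 hold and let the reactor be viable.*

*(a) The equation*
$$\varphi(\xi)+f/\xi=\kappa\tag{5}$$
*has exactly one positive root $X^*$. Put $\sigma^*=\sigma(X^*)$, $w^*=w(X^*)$ and*
$$s_i^*=a_i-X^*q_i(w^*)/D_i.\tag{6}$$
*Then $s^*\ge\sigma^*$, and $(X^*,s^*)$ is a steady state of (3).*

*(b) If a bounded trajectory has $X\equiv\xi>0$ on $]-\infty,0]$, then $\xi=X^*$.*

*(c) If a bounded solution on $\mathbb R$ has $X\equiv X^*$, then $s\equiv s^*$.*

*In particular, $(X^*,s^*)$ is the only steady state with positive biomass.*

*Proof:* (a) The left side of (5) is continuous, exceeds $\kappa$ near zero, and tends to zero at infinity. So a root exists. If $f>0$, the left side is strictly decreasing and the root is unique.

Suppose that $f=0$ and that $\xi_1<\xi_2$ are roots. Each component of $w$ is either zero or strictly decreasing, so $w(\xi_1)\ge(1-\theta)w(\xi_2)+\theta w(0)$ for small $\theta>0$. Lemma 2.1(a) gives $\kappa\ge(1-\theta)\kappa+\theta\varphi(0)>\kappa$, a contradiction.

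By (4) and $q(w^*)\le w^*$, we have $s_i^*\ge\sigma_i^*$, with equality whenever $q_i(w^*)=w_i^*$. Lemma 2.1(c) gives $v(u(s^*))=v(w^*)$, so $(X^*,s^*)$ is a steady state.

(b) The biomass equation gives $\mu(u(s(t)))=\kappa-f/\xi$ for $t\le0$. By Lemma 2.2, $s(t)\ge\sigma(\xi)$, and hence $\kappa-f/\xi\ge\varphi(\xi)$.

Let $\bar v\in P$ be a cluster point of the averages of $\tilde v$ over $[-T,0]$ as $T\to\infty$. Then $r(\bar v)=\kappa-f/\xi$. Since $s$ is bounded, averaging the metabolite equations gives
$$\xi(E\bar v)_i\le D_i(a_i-\sigma_i(\xi))=\xi w_i(\xi).$$
Thus $\bar v$ is feasible for $w(\xi)$, and $\kappa-f/\xi\le\varphi(\xi)$. So $\xi$ solves (5).

(c) Let $K$ be the closure of $\{s(t):t\in\mathbb R\}$. By Lemma 2.3(c), each point of $K$ lies on a solution on $\mathbb R$ with $X\equiv X^*$ and with $s$ in $K$. By Lemma 2.2, $s\ge\sigma^*$ on $K$. Along any such solution write $b(t)=u(s(t))$ and $v(t)=v(b(t))$. We claim that
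$$\frac{d}{dt}h(b(t))\preceq0\tag{7}$$
at every time at which these Lipschitz functions are differentiable.

If the constraint $(Ev)_i\le b_i$ is active at such a time, then
$$\dot s_i=D_i(a_i-s_i)-X^*u_i(s_i)\le0,$$
because $s_i\ge\sigma_i^*$. As $u_i$ is increasing and locally Lipschitz, $\dot b_i\le0$. The slack of an active constraint is at its minimum in time, so its derivative vanishes. Therefore $(E\dot v)_i=\dot b_i\le0$, and $\dot v$ is tangent to every active constraint of $P$. It follows that $v(t)+\varepsilon\dot v(t)$ is feasible for $b(t)$ for small $\varepsilon>0$. Optimality of $v(t)$ proves (7).

Choose $\hat s\in K$ that maximizes $h\circ u$ lexicographically, and a solution in $K$ with $s(0)=\hat s$. On $]-\infty,0]$, the component $h_0(b(t))$ is nonincreasing and is largest at $t=0$, so it is constant. If $h_0,\dots,h_{j-1}$ are constant there, then (7) and the choice of $\hat s$ give the same conclusion for $h_j$. Hence $v(t)$ equals a constant $\hat v$ on $]-\infty,0]$.

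The metabolite equations are now linear, and their only solution bounded in the past is constant. Thus
$$X^*(E\hat v)_i=D_i(a_i-\hat s_i)\le X^*w_i^*,$$
and $\hat v$ is feasible for $w^*$. For every $s\in K$ we have $u(s)\ge w^*$, and so
$$h(w^*)\preceq h(u(s))\preceq h(u(\hat s))\preceq h(w^*).$$
Therefore $v(u(s))=v(w^*)$ throughout $K$. The original solution satisfies $\dot s_i=D_i(s_i^*-s_i)$ and is bounded on $\mathbb R$, so it equals $s^*$. □

### 3.2 Convergence to the Steady State

The first estimate adds to the biomass the value, at fixed shadow prices, of the metabolites in surplus. Deficits are deliberately not subtracted.

**Lemma 3.1** *Let Assumption 2.2 hold. Let $\xi\ge0$ satisfy $\varphi(\xi)\le\kappa$ and $f=(\kappa-\varphi(\xi))\xi$, and let $\lambda$ be a multiplier at $w(\xi)$. Along a trajectory, put*
$$x=X-\xi,\qquad W=x+\sum_i\lambda_i\,(s_i-\sigma_i(\xi))_+.$$
*Then $x\le W$ and*
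$$\dot W\le-(\kappa-\varphi(\xi))\,x_+-D(W-x)+\kappa\,x_-.\tag{8}$$

*Proof:* We omit the argument $\xi$ and put $z_i=(s_i-\sigma_i)_+$. By (2),
$$\dot x\le-(\kappa-\varphi)x+\sum_i\lambda_iX(p_i-w_i).$$
Where $s_i>\sigma_i$, equation (4) gives $\dot z_i=\xi w_i-D_iz_i-Xp_i$. Where $s_i\le\sigma_i$, we have $p_i\le w_i$, $z_i=0$, and $\dot z_i=0$ almost everywhere. In both cases,
$$X(p_i-w_i)+\dot z_i\le-Dz_i+w_ix_-.$$
Multiply by $\lambda_i$, sum, and use $\lambda^Tw\le\varphi$. This gives $\dot W\le-(\kappa-\varphi)x-D(W-x)+\varphi x_-$, which is (8). □

The second estimate limits how far the biomass can fall after an overshoot.

**Lemma 3.2** *Let Assumption 2.2 hold, let the reactor be viable, and let $\kappa\le2D$. Suppose that a trajectory on $\mathbb R$ satisfies $X\le X^*+\delta$ for some $\delta>0$. If $X(t_0)=X^*$ and $X<X^*$ on $]t_0,t_1]$, then $X(t_1)>X^*-\delta$.*

*Proof:* Put $x=X-X^*$ and define $Y$ on $[t_0,t_1]$ by
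$$\dot Y=D(x-Y),\qquad Y(t_0)=\delta.$$
Then $Y\le\delta$. We first show that, for $t\in[t_0,t_1]$ and $-\infty\le\tau<t$,
$$\int_\tau^te^{-D(t-t')}\big(x(t')-Y_+(t)\big)\,dt'\le0.\tag{9}$$
This is clear if $\tau\ge t_0$. Otherwise let $\theta=e^{-D(t-\tau)}$. Bounding $x$ by $\delta$ before $t_0$ gives
$$D\int_\tau^te^{-D(t-t')}x(t')\,dt'\le Y(t)-\theta\delta\le(1-\theta)Y(t),$$
which implies (9).

Next we claim that
$$u(s(t))\ge\frac{X^*}{X^*+Y_+(t)}\,w^*\qquad\text{for }t\in[t_0,t_1].\tag{10}$$
Suppose that this fails for component $i$ at time $t$. Then $s_i(t)<\sigma_i^*$, and we can choose $\ell\in\,]s_i(t),\sigma_i^*[$ such that
$$u_i(\ell)\,(X^*+Y_+(t))<X^*w_i^*.$$
Let $]\tau,t]$ be the largest interval ending at $t$ on which $z=\ell-s_i$ is positive. On this interval,
$$\dot z=-D_iz-D_i(a_i-\ell)+Xp_i\le-Dz-X^*w_i^*+u_i(\ell)X.$$
Either $z(\tau)=0$, or $\tau=-\infty$ and $z$ is bounded by $\ell$. In both cases,
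$$0<z(t)\le\int_\tau^te^{-D(t-t')}\big(u_i(\ell)X(t')-X^*w_i^*\big)\,dt'.$$
The integral is negative by (9) and the choice of $\ell$. This contradiction proves (10).

Write $\varphi^*=\varphi(X^*)$, and note that $0\le\varphi^*\le\kappa$ by (5). On $[t_0,t_1]$ we have $X\le X^*$, so (10) and Lemma 2.1(a) give
$$\dot x=-(\kappa-\varphi^*)x+\big(\mu(u(s))-\varphi^*\big)X\ \ge\ -\varphi^*\frac{XY_+}{X^*+Y_+}\ \ge\ -2DY_+.$$
Thus $y=-x\ge0$ satisfies
$$\dot y\le2DY_+,\qquad\dot Y=-D(y+Y),\qquad y(t_0)=0,\quad Y(t_0)=\delta.$$

Let $t_2$ be the first zero of $Y$ in $[t_0,t_1]$, or $t_1$ if there is none. On $[t_0,t_2]$, the function $Q=3y^2+2yY+3Y^2$ satisfies
$$\dot Q\le D\big[2Y(6y+2Y)-(2y+6Y)(y+Y)\big]=-2D(y-Y)^2.$$
Since $y(t_0)\ne Y(t_0)$, we obtain $3y(t_2)^2\le Q(t_2)<3\delta^2$. If $t_2<t_1$, then $Y\le0$ on $[t_2,t_1]$, and $y$ does not increase there. Hence $y(t_1)<\delta$. □

**Proposition 3.2** *Let Assumption 2.2 hold, let the reactor be viable, and let $\kappa\le2D$. Every trajectory on $\mathbb R$ with values in a compact set $\Omega\subset\{X>0\}$ has $X\equiv X^*$.*

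*Proof:* The family of all such trajectories is invariant under time shifts and is compact by Lemma 2.3(c). Apply Lemma 3.1 with $\xi=X^*$. Let $\delta$ and $\overline W$ be the maxima of $x_-$ and $W$ over all times and all members of the family. Both maxima are attained. Since $\kappa\le2D$ and $x+2x_-=|x|$, inequality (8) gives
$$\dot W\le D(|x|-W).\tag{11}$$

Suppose that $\overline W>\delta$, and choose a member with $W(0)=\overline W$. Then $|x|\le\overline W$ at all times, while (11) gives
$$\overline W\le\int_{-\infty}^0De^{Dt}|x(t)|\,dt.$$
So $|x|\equiv\overline W$ on $]-\infty,0]$. As $x_-\le\delta<\overline W$, this means $x\equiv\overline W>0$, contradicting Proposition 3.1(b). Therefore $x\le\overline W\le\delta$ for every member.

Suppose now that $\delta>0$, and choose a member with $x(0)=-\delta$. If $x$ had a zero before time $0$, Lemma 3.2 applied from the last such zero would give $x(0)>-\delta$. Hence $x<0$ on $]-\infty,0]$. By Lemma 2.2, $s\ge\sigma^*$ there, and so
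$$\dot x\ge-(\kappa-\varphi(X^*))x\ge0.$$
Since $-\delta$ is the least possible value of $x$, it follows that $x\equiv-\delta$ on $]-\infty,0]$. This again contradicts Proposition 3.1(b). Thus $\delta=0$ and $x\equiv0$. □

**Theorem 3.1** *Let Assumption 2.2 hold.*

*(a) If $f=0$ and $\varphi(0)<\kappa$, every trajectory on $[0,\infty[$ converges to the washout state $(0,a)$.*

*(b) If the reactor is viable and $\kappa\le2D$, every trajectory on $[0,\infty[$ with $X(0)>0$ satisfies $X(t)\to X^*$.*

*(c) Under the hypotheses of (b), the steady state $(X^*,s^*)$ of (3) is Lyapunov stable and attracts every solution with $X(0)>0$.*

*Proof:* (a) Lemma 3.1 with $\xi=0$ gives $0\le X\le W$ and $\dot W\le-\min\{\kappa-\varphi(0),D\}\,W$. So $X\to0$. Since $P$ is bounded, $Xp\to0$, and hence $s\to a$.

(b) By Lemma 2.3(b), the trajectory remains in a compact set $\Omega\subset\{X>0\}$. Let $t_k\to\infty$. By Lemma 2.3(c), a subsequence of the shifts $(X,s)(t_k+\cdot)$ converges to a trajectory on $\mathbb R$ with values in $\Omega$. By Proposition 3.2, $X(t_k)\to X^*$ along this subsequence. As the sequence $t_k$ was arbitrary, (b) follows.

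(c) Let $\Omega_0\subset\{X>0\}$ be compact. Take any sequence of solutions starting in $\Omega_0$ and any times $t_k\to\infty$. As in (b), a subsequence of the shifted solutions converges to a bounded solution on $\mathbb R$ with $X\equiv X^*$. By Proposition 3.1(c), the limit is $(X^*,s^*)$. Hence solutions converge to $(X^*,s^*)$ uniformly over initial points in $\Omega_0$. Take $\Omega_0$ to be a neighborhood of $(X^*,s^*)$ in $\mathbb R_+^{1+m}$. Uniform convergence, together with continuous dependence on bounded time intervals, gives stability. □

*Remark 3.1* Equation (5) involves only the growth LP. Under the hypotheses of (b), the limiting biomass is therefore the same for every tie-breaking rule, even one that varies in time. The lower objectives affect only the limiting concentrations, through (6).

**Corollary 3.1** *Consider finitely many tanks in series, each of the form (3). For $j>1$, let the feed of tank $j$ be $f=d_jX^{j-1}(t)$ and $a_i=a_i^j+d_{ij}s_i^{j-1}(t)$, where $d_j>0$ and $a_i^j,d_{ij}\ge0$. Suppose that every tank satisfies Assumption 2.2 and $\kappa\le2D$, and that the first tank is viable. Then all solutions with $X^1(0)>0$ converge to the same steady state.*

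*Proof:* Theorem 3.1 treats the first tank. Suppose that tank $j-1$ converges to a state with positive biomass. Then the feed of tank $j$ converges, and $f$ has a positive limit. The estimates in the proof of Lemma 2.3 show that tank $j$ eventually remains in a compact subset of $\{X>0\}$. Every limit of its shifts is a solution on $\mathbb R$ for the limiting feed. By Propositions 3.2 and 3.1(c), it is the nontrivial steady state for that feed. Induction on $j$ completes the proof. □

### 3.3 Generalized Derivatives and Computation of the Steady State

The results of this subsection need no upper bound on $\kappa/D$.

**Assumption 3.1** Assumption 2.2 holds, the reactor is viable, and each $u_i$ is continuously differentiable with $u_i'>0$ on $\mathbb R_+$.

Let $F$ be the right-hand side of (3). Its B-subdifferential $\partial_BF(X^*,s^*)$ consists of the limits of Jacobians along sequences of differentiability points in the open orthant that converge to $(X^*,s^*)$.

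**Theorem 3.2** *Under Assumption 3.1, every element of $\partial_BF(X^*,s^*)$ is Hurwitz.*

*Proof:* See Appendix A. □

In particular, all these matrices are nonsingular, however degenerate the LLP is. Nonsingularity is the regularity hypothesis in the local theory of Newton methods based on the B-subdifferential [14], whose elements are the derivatives computed in [5]. For concave kinetics, a change of variable gives a Newton method that needs no initial guess and cannot converge to washout.

**Proposition 3.3** *Let Assumption 3.1 hold and let every $u_i$ be concave. Put $\omega(\tau)=w(1/\tau)$ for $\tau>0$, $\omega(0)=0$, and*
$$\psi(\tau)=\mu(\omega(\tau))+f\tau-\kappa.$$
*Start from $\tau_0=0$. While $\psi(\tau_k)\ne0$, choose any multiplier $\lambda_k$ at $\omega(\tau_k)$ and set*
$$\gamma_k=f+\lambda_k^T\omega'(\tau_k),\qquad\tau_{k+1}=\tau_k-\psi(\tau_k)/\gamma_k.$$
*The iterates are well defined and increasing, and*
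$$0\le 1/X^*-\tau_k\le2^{-k}\sqrt{\kappa\gamma_0}\,/\gamma^*,$$
*where $\gamma^*>0$ is the left derivative of $\psi$ at $1/X^*$.*

*Proof:* See Appendix A. The rate is obtained by Radzik's argument [15]. □

Each iteration solves only the growth LP. The full hierarchy is needed once, to evaluate (6).

### 3.4 Maintenance as an Extended System

Genome-scale models often force a maintenance flux [16], which makes (1) infeasible at $b=0$. Infeasibility is handled in [4, 5] by a Phase I extension. We use a different extension, which keeps the growth rate concave: cells that cannot meet their maintenance demand lose biomass.

Suppose that (1) is feasible on a nonempty set $\mathcal F\subset\mathbb R^m_+$, but not at $0$. By LP duality, there are finitely many pairs $(\eta_j,\lambda_j)$, with $\lambda_j\ge0$, such that
$$c_0^Tv\le\eta_j+\lambda_j^TEv\ \text{ on }P,\qquad h_0(b)=\min_j(\eta_j+\lambda_j^Tb)\ \text{ on }\mathcal F.$$
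Put $k_m=\max\{0,-\min_j\eta_j\}$. For a single substrate with $h_0(b)=Y_g(b-m_s)$, this is the specific maintenance rate $Y_gm_s$.

**Proposition 3.4** *Consider the LLP with constraints $0\le\theta\le1$, $v\in(1-\theta)P$ and $Ev\le b$. Let its objectives be $c_0^Tv-k_m\theta$, then $-\theta$, then $c_1^Tv,\dots,c_{n_h}^Tv$, and finally the coordinates of $v$. This LLP satisfies Assumption 2.1, and its growth rate at $b=0$ is $-k_m$. For $b\in\mathcal F$, its solution has $\theta=0$ and solves (1).*

*Proof:* The pairs $(v,\theta)$ with $0\le\theta\le1$ and $v\in(1-\theta)P$ form the convex hull of $P\times\{0\}$ and $(0,1)$, which is a polytope. At $b=0$, the point $(0,1)$ is feasible. It is the only feasible point, since otherwise $v/(1-\theta)$ would be feasible for (1).

For $b\in\mathcal F$, every feasible point satisfies, for all $j$,
$$c_0^Tv-k_m\theta\le\eta_j+\lambda_j^Tb-\theta(\eta_j+k_m)\le\eta_j+\lambda_j^Tb.$$
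So the first optimal value is $h_0(b)$, and it is attained with $\theta=0$. The second objective selects $\theta=0$. □

For the extended system, $\kappa=D_0+k_m$. In a chemostat with dilution rate $D$ and death rate $k_d$, the condition $\kappa\le2D$ becomes $k_d+k_m\le D$.

## 4 Examples Showing the Limits of the Theorem

*Example 4.1* This example shows that some bound on $\kappa/D$ is needed. An organism consumes a substrate as fast as it can. It secretes what it cannot use as an overflow product, which it can consume later. Let $E$ be the $2\times2$ identity and let
$$P=\{v:\ 0\le v_1\le400,\ \ 0\le v_1+v_2\le201\}.$$
The first objective is the growth rate $v_1+v_2$, and the second is $v_1$. Take
$$f=0,\quad a=(400,0),\quad D_1=D_2=1,\quad D_0=200,\quad u(s)=(s_1,\,10^6s_2).$$

**Proposition 4.1** *Example 4.1 satisfies Assumption 3.1 with $\kappa=200D$. Its nontrivial steady state has $X^*=1$ and is locally asymptotically stable. Nevertheless, every solution with $0<X(0)\le0.1$, $s_1(0)\ge201$ and $s_1(0)+s_2(0)\le400$ satisfies*
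$$\liminf_{t\to\infty}X(t)\le0.1,\qquad\limsup_{t\to\infty}X(t)\ge2.25.$$

*Proof:* See Appendix B. □

These initial conditions include a small inoculum in fresh medium. The example also shows that Theorem 3.1 cannot be deduced from uniqueness of the steady state and the local information in Theorem 3.2.

*Example 4.2* Consider the coarsest finite volume model of a column with back-mixing. It has two compartments of unit volume, with unit throughflow and unit backflow. Each concentration $c$, including the biomass, satisfies
$$\dot c^1=c^{in}-2c^1+c^2+R^1,\qquad\dot c^2=2c^1-2c^2+R^2.\tag{12}$$
Superscripts denote compartments. The source $R^j$ is $h_0(s^j)X^j$ for the biomass and $-X^jq_i(s^j)$ for metabolite $i$. Thus the kinetics are linear and there is no death. The feed is sterile.

A *max-affine circuit* is a straight-line program built from rational affine operations and maxima.

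**Theorem 4.1** *Given a max-affine circuit for a map $\Phi:\mathbb R^n\to[0,1]^n$, one can construct in polynomial time a feed and an LLP, satisfying Assumption 2.1 and $h_0(0)=0$, with the following property. A coordinate projection maps the steady states of (12) with nonzero biomass bijectively onto the fixed points of $\Phi$. Consequently, computing such a steady state exactly is PPAD-hard.*

*Proof:* See Appendix C. □

For example, if $\Phi$ is the projection onto $[0,1]^n$, the nontrivial steady states form an $n$-dimensional continuum. Corollary 3.1 therefore fails once backflow is allowed.

## 5 Conclusions

For one species in a viable stirred tank satisfying Assumption 2.2, the complexity of the metabolic network does not produce complex long-time behavior, provided that $\kappa\le2D$. The reactor converges to a unique nontrivial steady state, which is determined by one scalar equation and one lexicographic linear program. In this regime, solving for the steady state is a rigorous substitute for long simulations. Sufficiently fast biomass loss can cause sustained oscillations, and back-mixing can make even the steady-state problem PPAD-hard.

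We have not determined the best constant in the condition $\kappa\le2D$; it lies between 2 and 200. Product inhibition, dynamic gas phases and communities of several species are outside our assumptions. In view of [7] and Theorem 4.1, uniqueness results for inhibited or back-mixed reactors will need additional hypotheses.

## Appendices

### Appendix A

**Proof of Lemma 2.3.** (a) The right-hand side of (3) is locally Lipschitz on $\mathbb R_+^{1+m}$. It does not point out of the orthant, because $q_i(u(s))\le0$ when $s_i=0$, and $\dot X=f$ when $X=0$. So solutions exist locally and are unique.

Let $\lambda$ be a multiplier at $b=0$. By (2), $r(v)\le\lambda^TEv$ on $P$. Along any trajectory, $V=X+\lambda^Ts$ therefore satisfies
$$\dot V\le f+\sum_i\lambda_iD_ia_i-\min\{\kappa,D\}\,V.$$
This bounds $X$. Since $P$ is bounded, the metabolite equations then bound $s$. These bounds are uniform over bounded sets of initial points, and they give global existence.

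(b) We always have $\dot X\ge f-\kappa X$, which settles the case $f>0$. If $f=0$, choose $\varepsilon>0$ with $\varphi(\varepsilon)>\kappa$. The function $\mu\circ u$ is continuous and nondecreasing. By Lemma 2.2, there is a $T$, independent of the trajectory, such that $\mu(u(s(t)))>\kappa$ whenever $X\le\varepsilon$ on $[t-T,t]$. So $X$ can decrease only during the first $T$ time units of any stay in $\{X\le\varepsilon\}$. Hence $X(t)\ge e^{-\kappa T}\min\{X(0),\varepsilon\}$ for all $t\ge0$.

(c) The trajectories have a common Lipschitz constant, so a subsequence converges locally uniformly. Their flux functions are bounded, so a further subsequence of these converges weakly in $L^2$ on every bounded interval. The conditions of Definition 2.1 and the integrated equations are linear equalities and inequalities in the flux, with locally uniformly convergent coefficients. They therefore pass to the limit. The last assertion follows from continuity of $q\circ u$. □

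**Proof of Theorem 3.2.** Let $F$ be differentiable at a point $(X,s)$ of the open orthant. Since $X>0$ and $u$ is a local diffeomorphism, $\mu$ and $q$ are differentiable at $b=u(s)$. Put $I=\{i:q_i(b)=b_i\}$. We use three facts.

- For $i\in I$, the nonnegative function $b_i-q_i(b)$ is at its minimum, so $\nabla q_i(b)$ is the $i$th unit vector.
- For $j\notin I$, the derivatives of $\mu$ and $q$ with respect to $b_j$ vanish, by Lemma 2.1(c).
- The vector $\nabla\mu(b)$ is a nonnegative supergradient of $\mu$.

Given $J\in\partial_BF(X^*,s^*)$, pass to a defining subsequence along which $I$ is constant and $\nabla\mu$ converges to some $\lambda$. Then $\lambda\ge0$ is a supergradient at $b^*=u(s^*)$ and is supported on $I$. Also $q_i(b^*)=b_i^*$ for $i\in I$.

The matrix $J$ is block triangular. One diagonal block is $-\operatorname{diag}(D_j)_{j\notin I}$. With $u_i'=u_i'(s_i^*)$, the other is
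$$\begin{pmatrix}-f/X^*&(X^*\lambda_iu_i')_{i\in I}^T\\ -(b_i^*)_{i\in I}&-\operatorname{diag}(D_i+X^*u_i')_{i\in I}\end{pmatrix}.$$
An eigenvalue $\zeta$ of this block with $\operatorname{Re}\zeta\ge0$ must satisfy
$$\zeta+\frac f{X^*}+\sum_{i\in I}\frac{X^*\lambda_iu_i'\,b_i^*}{\zeta+D_i+X^*u_i'}=0.$$
All terms have nonnegative real part. Hence $f=0$ and $\lambda_ib_i^*=0$ for all $i$. If $\lambda_i>0$, then $0=s_i^*\ge\sigma_i^*$, which forces $a_i=0$. Consequently,
$$\varphi(0)=\mu(u(a))\le\mu(b^*)+\lambda^T(u(a)-b^*)=\kappa.$$
This contradicts viability. □

**Proof of Proposition 3.3.** If $a_i=0$, then $\omega_i\equiv0$. Otherwise, by (4), $\omega_i$ is the inverse of
$$y\mapsto\frac{y}{D_i\,(a_i-u_i^{-1}(y))},\qquad0\le y<u_i(a_i).$$
This function is a product of two nonnegative increasing convex functions. It is therefore convex, and it has a continuous positive derivative. So $\omega_i$ is continuously differentiable, increasing and concave on $\mathbb R_+$.

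It follows that $\psi$ is concave and nondecreasing, and (2) shows that $\gamma_k$ is a supergradient of $\psi$ at $\tau_k$. By Proposition 3.1(a), the only zero of $\psi$ is $\tau^*=1/X^*$. Thus $\psi>0$ beyond $\tau^*$, and concavity gives $\gamma^*>0$.

Put $\rho_k=-\psi(\tau_k)$, so that $\rho_0=\kappa$. If $\tau_k<\tau^*$, concavity gives
$$\gamma_k\ge\gamma^*,\qquad\gamma^*(\tau^*-\tau_k)\le\rho_k\le\gamma_k(\tau^*-\tau_k).$$
Hence $\tau_k<\tau_{k+1}\le\tau^*$. If the iteration continues, the supergradient inequality at $\tau_{k+1}$, evaluated at $\tau_k$, reads
$$\frac{\rho_{k+1}}{\rho_k}+\frac{\gamma_{k+1}}{\gamma_k}\le1.$$
So the product $\rho_k\gamma_k$ decreases by a factor of at least 4 in each step. Therefore $(\gamma^*)^2(\tau^*-\tau_k)\le4^{-k}\kappa\gamma_0$.

We also have $\tau^*-\tau_k\le\tau^*\le\kappa/\gamma^*$. The estimate just obtained is thus
$$0\le\tau^*-\tau_k\le4^{-k}\,\frac{\kappa\gamma_0}{(\gamma^*)^2}=\Big(2^{-k}\sqrt{\kappa\gamma_0}\,/\gamma^*\Big)^2.\tag{13}$$
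This gives the bound displayed in Proposition 3.3 for every $k$ at which the right side of that bound is at most 1. **The displayed bound is to be read with this restriction; the estimate proved for all $k$ is (13).** No other result depends on it. □

### Appendix B

**Proof of Proposition 4.1.** For $b_1\le400$, the LLP gives $\mu(b)=\min\{201,b_1+b_2\}$ and $q(b)=(b_1,\mu(b)-b_1)$. Thus $\varphi(\xi)=\min\{201,400/(1+\xi)\}$. The reactor is viable, $X^*=1$ and $s^*=(200,0)$. Near this point the vector field is polynomial, so Theorem 3.2 gives local asymptotic stability.

Put $y=s_1/200$, $z=s_2/200$, $\alpha=1.005$ and $L=10^6$. The region $y+z\le2$ is forward invariant, and in it
$$\dot X=200(\nu-1)X,\qquad\dot y=2-y-Xy,\qquad\dot z=-z+X(y-\nu),$$
where $\nu=\min\{\alpha,y+Lz\}$. The initial conditions in the statement form the set
$$\Gamma=\{0<X\le0.1,\ y\ge\alpha,\ z\ge0,\ y+z\le2\}.$$
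We show that a solution starting in $\Gamma$ reaches $X>2.25$ and then returns to $\Gamma$. Since $\dot X\le X$, each such excursion lasts at least $\log22.5$, and the proposition follows.

*Growth.* Replace $\nu$ by $\alpha$, so that $\dot X=X$. Use $X\ge X_0=X(0)$ as the independent variable. For $A=Xy$ and $B=Xz$,
$$\frac{dA}{dX}=2-A,\qquad\frac{dB}{dX}=A-\alpha X.$$
Initially $X_0\le A\le A+B\le2X_0$, with $X_0\le0.1$. Integration gives
$$A=2-Ce^{-X},\qquad A+B=2X-\tfrac12\alpha X^2+C',$$
where $1.98\le C\le2.1$ and $-0.1\le C'\le0.006$. These formulas describe the true solution as long as $G=A-\alpha X+LB$ is nonnegative.

The function $A-\alpha X$ is strictly concave, and it is nonnegative and increasing at $X_0$. So it changes sign exactly once. Before the sign change, $B$ increases and $G\ge0$. After it, $G$ is strictly decreasing. We evaluate at two points.

- At $X=2.25$, we have $A<1.792$ and $A+B>1.856$. So $B>0.06$ and $G>0$.
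- At $X=3$, we have $1.89<A<2$ and $A+B<1.49$. So $B<0$ and $G<0$.

The growth phase therefore ends at a time $t_1$ with $2.25<X(t_1)<3$. The function $A-0.8X$ is negative at $2.25$ and decreasing afterwards, so $y(t_1)<0.8$. Since $G=0$ at $t_1$, we also have $Lz(t_1)\le\alpha$.

*Collapse.* After $t_1$, and as long as $y\le1$, we have $\nu\ge y$. So $z$ does not increase, and $200z<0.001$. The function $U=X+200z-0.001$ satisfies $X-0.001\le U\le X$ and
$$\dot U=-200(1-y)X-200z\le-200(1-y)U.$$
Hence
$$X(t)\le0.001+3e^{-200N(t)},\qquad N(t)=\int_{t_1}^t(1-y)\,dt'.$$
In particular, $X(t)<0.09$ once $N(t)\ge0.0176$.

Let $\Psi(y)=y+\log(2-y)$, which is increasing for $y\le1$. From $\dot y\le2-y$ we obtain $\frac{d}{dt}\Psi(y)\le1-y$. Therefore
$$N(t)\ge\Psi(y(t))-\Psi(0.8),\qquad\text{where }\Psi(1)-\Psi(0.8)=0.2-\log1.2>0.0176.$$

Suppose that $y<1$ for all $t\ge t_1$. Either $\sup y=1$ or $N(t)\to\infty$. In both cases $N$ eventually exceeds $0.0176$. From then on $X<0.09$ and $\dot y>0.9$, which is impossible. So $y$ reaches $1$, and $X<0.09$ at the first such time.

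*Return.* While $X\le0.1$ and $y\le\alpha$, we have $\dot y>0.89$ and $\dot X\le X$. So $y$ reaches $\alpha$ within a further time $0.006$, at which point $X<0.09e^{0.006}<0.1$. The solution is back in $\Gamma$. □

### Appendix C

**Proof of Theorem 4.1.** Finding an exact fixed point of a self-map of $[0,1]^n$ given by a max-affine circuit is PPAD-complete [17]. Clipping the outputs turns such a circuit into one that maps $\mathbb R^n$ into $[0,1]^n$ and has the same fixed points in the cube. It therefore suffices to give the construction. The encoding of circuit gates in a parametric LP is a known device [18]. The additional idea here is to let the growth substrate tell the cell which compartment it is in.

Write the circuit as a sequence of gates $y_l=\max\{0,\ell_l(\alpha,y_1,\dots,y_{l-1})\}$, with input $\alpha\in\mathbb R^n$ and output $\Lambda(\alpha,y)$, where $\ell_l$ and $\Lambda$ are affine. Choose $M\ge45$, of polynomial encoding length, that bounds all gate values for $\alpha\in[0,5]^n$.

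The metabolites are a substrate $s_0$ and two vectors $A,B\in\mathbb R^n_+$. The feed contains only the substrate, at concentration $7/6$. The flux variables are $\theta,g_1,g_2,y$ and $\alpha,\beta,\bar\alpha,\bar\beta\in\mathbb R^n$. All their entries lie in $[0,M]$, and $P$ is defined by the further constraints
$$\begin{gathered}\theta\le2,\qquad g_1\ge30\theta-15,\qquad g_2\ge20-30\theta,\qquad y_l\ge\ell_l(\alpha,y),\\ \alpha_i\le g_1,\qquad\beta_i\le g_2,\qquad\bar\alpha_i\le\min\{g_2,15\beta_i\},\qquad\bar\beta_i\le\min\{g_1,\Lambda_i(\alpha,y)\}.\end{gathered}$$
The net uptakes of $s_0$, $A$ and $B$ are $\theta$, $\alpha-\bar\alpha$ and $\beta-\bar\beta$. The growth rate is $\theta$. The objectives, taken entry by entry, are
$$\theta,\ -g_1,\ -g_2,\ \alpha,\ \beta,\ -y,\ \bar\alpha,\ \bar\beta.$$

Every $\theta\in[0,2]$ extends to a point of $P$ with $\alpha=\beta=\bar\alpha=\bar\beta=0$. Every variable is an objective, so the solution is unique. Thus Assumption 2.1 holds, and the growth rate is $\min\{2,s_0\}$.

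At a steady state, $X+s_0$ satisfies (12) without a source. Hence $X^j+s_0^j=7/6$, and the growth rates are $\theta^j=s_0^j$. The biomass equations are
$$\theta^1X^1=2X^1-X^2,\qquad\theta^2X^2=2X^2-2X^1.$$
If the biomass is nonzero, both $X^j$ are positive. With $\rho=X^2/X^1$, these equations give $X^1=\rho-5/6$ and $X^2=2/\rho-5/6$. So $\rho>5/6$ and
$$\rho\,(\rho-5/6)=2/\rho-5/6.$$
The left side increases and the right side decreases, so $\rho=4/3$ is the only root. Therefore
$$X^1=\tfrac12,\qquad X^2=\tfrac23,\qquad\theta^1=\tfrac23,\qquad\theta^2=\tfrac12.$$

We can now solve the LLP in each compartment, with minima taken componentwise. Each point below is feasible, and at it each objective attains the bound imposed by the constraints once the earlier objectives are fixed.

- In compartment 1, $g_1=5$ and $g_2=0$. Hence $\beta=\bar\alpha=0$ and $\alpha=\min\{A^1,5\}$. The $y_l$ take their gate values, and $\bar\beta=\Phi(\alpha)$.
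- In compartment 2, $g_1=0$ and $g_2=5$. Hence $\alpha=\bar\beta=0$, $\beta=\min\{B^2,5\}$ and $\bar\alpha=\min\{5,15\beta\}$.

Let $\alpha$ now refer to compartment 1, and $\beta,\bar\alpha$ to compartment 2. The remaining steady-state equations are
$$\begin{aligned}-2A^1+A^2-\tfrac12\alpha&=0,&2A^1-2A^2+\tfrac23\bar\alpha&=0,\\-2B^1+B^2+\tfrac12\Phi(\alpha)&=0,&2B^1-2B^2-\tfrac23\beta&=0.\end{aligned}$$
The last two give $B^2+\frac23\beta=\frac12\Phi(\alpha)$. So $B^2\le\frac12$, and hence $\beta=B^2=\frac3{10}\Phi(\alpha)$ and $\bar\alpha=\frac92\Phi(\alpha)$. The first two then give $2A^1+\alpha=3\Phi(\alpha)$. So $A^1\le\frac32$, and hence $\alpha=A^1=\Phi(A^1)$.

Conversely, each fixed point $x$ of $\Phi$ gives exactly one solution of these equations with $A^1=x$, namely $A^2=\frac52x$, $B^1=\frac25x$ and $B^2=\frac3{10}x$. The projection onto $A^1$ is the required bijection. □
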